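# A Smooth Unconstrained Reformulation of Normalized Nash Equilibria for Convex Games with Continuous Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized Nash games with a joint closed convex constraint set and payoffs that are convex in the players' own variables. Von Heusinger and Kanzow characterized the normalized Nash equilibria as the zeros of a nonnegative function on the whole space. Their function is continuously differentiable if the payoffs are, and its stationary points are equilibria under a strict monotonicity-type condition. We construct a nonnegative function with the same zeros that is infinitely differentiable when the payoffs are merely continuous. Its stationary points are equilibria under a nonstrict, derivative-free monotonicity condition on the feasible set, which every convex-concave zero-sum game satisfies. For continuously differentiable payoffs, a variant needs only a monotone pseudo-gradient. The construction uses integral averages of the data, as well as a bound and a modulus of continuity on each ball. Two further results limit how far the monotonicity assumptions can be relaxed.

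**Key Words:** Normalized Nash equilibria, Nikaido-Isoda function, nondifferentiable payoffs, unconstrained optimization reformulation, stationary points.

## 1 Introduction

Consider a game with $N$ players, in which player $\nu$ chooses the block $x^\nu$ of a vector $x=(x^\nu,x^{-\nu})\in\mathbb R^n$ and minimizes a payoff $\theta_\nu(x)$ subject to the joint constraint $x\in X$. Our standing assumptions are that $X$ is nonempty, closed and convex, and that each $\theta_\nu:\mathbb R^n\to\mathbb R$ is continuous and convex in $x^\nu$. The Nikaido-Isoda function [11] and the set of *normalized Nash equilibria* are
$$\Psi(x,y):=\sum_{\nu=1}^N\big[\theta_\nu(x)-\theta_\nu(y^\nu,x^{-\nu})\big],\qquad S:=\{x\in X\mid \Psi(x,y)\le0\ \ \forall y\in X\}.$$
When it exists, $F(x):=(\nabla_{x^\nu}\theta_\nu(x))_{\nu=1}^N$ is called the pseudo-gradient.

Von Heusinger and Kanzow [7] introduced, for $0<\alpha<\beta$, the functions
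$$\hat V_\alpha(x):=\max_{y\in X}\Big[\Psi(x,y)-\frac\alpha2\|x-y\|^2\Big],\qquad \hat V_{\alpha\beta}:=\hat V_\alpha-\hat V_\beta .$$
They proved that $\hat V_{\alpha\beta}$ is nonnegative with zero set $S$, and that it is $C^1$ if the payoffs are $C^1$. Moreover, a stationary point $x$ belongs to $S$ provided that
$$\sum_{\nu=1}^N\big[\nabla\theta_\nu(z^\nu,x^{-\nu})-\nabla\theta_\nu(y^\nu,x^{-\nu})\big]^T(z-y)>0 \tag{1}$$
whenever the maximizers $y,z$ belonging to $\hat V_\alpha(x),\hat V_\beta(x)$ differ [7, Theorems 4.2, 4.3, 4.6].

Later work has relaxed these requirements separately.

- For smooth data, the gradient can be semismooth [8].
- Strictness can be avoided by changing the parameters during the iteration [13, 2] or by correcting the best responses [9]. These results concern algorithms and do not exclude unwanted stationary points of a fixed function.
- For locally Lipschitz data there are nonsmooth gap functions [1]. The reformulations in [4] capture all generalized equilibria, but they are nonsmooth as well.
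- The dual gap function of Harms, Hoheisel and Kanzow [6] is $C^1$ and unconstrained. It requires additional structure that makes the value function a difference of convex functions.
- For variational inequalities with a continuous mapping, Yamashita and Fukushima [16] obtain a convex $C^1$ function by Moreau-Yosida regularization. It involves the global maximization of a generally nonconcave function, and its zeros may miss solutions if pseudomonotonicity fails.

Here we remove differentiability and strictness together. Under the standing assumptions we construct a function $W\ge0$ with the following properties (Theorems 4.4 and 4.5, Corollary 4.6).

1. $W$ belongs to $C^\infty(\mathbb R^n)$ and has zero set $S$. No monotonicity is needed for this.
2. Every stationary point of $W$ lies in $S$ if $\Psi$ is *shift monotone* on $X$ (Definition 2.2). This condition is nonstrict and involves no derivatives.
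3. If $F$ exists and is continuous, the construction can be applied to the linearization of $\Psi$. Then the first statement remains true, and monotonicity of $F$ on $X$ suffices for the second.

We know of no earlier reformulation with these properties. Every closed set is the zero set of some smooth function [15], so the point is that $W$ is given by a formula that uses no knowledge of $S$. One solves a scalar equation, whose evaluation requires one smooth strongly concave maximization.

There is a price. The formula contains integrals, and it uses a bound and a modulus of continuity of the data on each ball. Also, our monotonicity conditions are imposed on all of $X$, whereas (1) is needed only at the stationary point.

The idea is to mollify the game, add a strictly convex term, and let the approximate gap determine the size of both perturbations. Defining a mollification radius implicitly goes back to Lieberman's regularized distance [10]. Mollification and Tikhonov regularization were combined in an iterative method for monotone problems by Yousefian, Nedić and Shanbhag [17].

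Section 2 introduces the monotonicity condition and two tools. Section 3 treats Lipschitz continuous payoffs, where the formula is short. Section 4 contains the general result, Section 5 discusses the limits of the assumptions, and Section 6 concludes.

We write $B$ for the closed Euclidean unit ball, $P$ for the projection onto $X$, and $\Delta(x):=\|x-Px\|$. The kernel $\rho\ge0$ is an even $C^\infty$ function with support in $B$ and integral one. Finally,
$$q(x):=\sqrt{1+\|x\|^2},\qquad R(d):=\frac{\|d\|^2}{1-\|d\|^2}\quad(\|d\|<1).$$
Then $q$ is 1-Lipschitz, $\nabla^2q(x)\succeq q(x)^{-3}I$, and $\nabla^2R\succeq2I$. Each derivative of $R$ is bounded by a constant times a power of $1+R$.

## 2 A Derivative-Free Monotonicity Condition

To treat $\Psi$ and its linearization together, we use the following notion.

**Definition 2.1** A continuous function $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ is *admissible* if $f(x,\cdot)$ is concave and $f(x,x)=0$ for all $x$, and if $S=\{x\in X\mid f(x,y)\le0\ \forall y\in X\}$.

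The function $\Psi$ is admissible. If $F$ exists and is continuous, then so is
$$\Psi^{\rm lin}(x,y):=F(x)^T(x-y),$$
because the concave function $\Psi(x,\cdot)$ has gradient $-F(x)$ at $x$.

**Definition 2.2** A function $f$ is *shift monotone* on a convex set $C$ if
$$f(x+sd,\,y+sd)\le f(x,y),\qquad d:=y-x,$$
whenever $s\ge0$ and $x,\,y+sd\in C$.

For $f=\Psi$, this says that the total gain from the unilateral deviations $d^\nu$ does not grow when all players have already moved in the direction $d$. For differentiable functions, the corresponding inequality between gradients is among the conditions compared in [3].

**Proposition 2.3**

*(a) An admissible $f$ is shift monotone on $X$ if $f(\cdot,y)$ is convex on $X$ for every $y\in X$. In particular, $\Psi$ is shift monotone in every two-player zero-sum game satisfying the standing assumptions.*

*(b) For $C^1$ payoffs, $\Psi$ is shift monotone on $X$ if the left-hand side of (1) is nonnegative for all $x,y\in X$ and $z=x$.*

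*(c) If $F$ exists and is monotone on $X$, then $\Psi^{\rm lin}$ is shift monotone on $X$.*

**Proof.** (a) Convexity in the first argument, concavity in the second, and vanishing on the diagonal give
$$f(x+sd,y+sd)\le\frac{f(x,y+sd)}{1+s}\le f(x,y).$$
If $\theta_2=-\theta_1$, then $\Psi(x,y)=\theta_1(x^1,y^2)-\theta_1(y^1,x^2)$ is convex in $x$.

(b) The derivative of $s\mapsto\Psi(x+sd,y+sd)$ is the negative of the expression in question, evaluated at the pair $(x+sd,y+sd)$.

(c) We have $\Psi^{\rm lin}(x+sd,y+sd)=-F(x+sd)^Td\le-F(x)^Td$. □

The function $\hat V_{\alpha\beta}$ can lose both of its good properties in a shift monotone game.

**Example 2.4** Given $0<\alpha<\beta$, let $X=[-1,1]\times[0,2+1/\alpha]$ and
$$\theta_1(x)=\max\{x_2,0\}(1+|x_1|),\qquad\theta_2(x)=-x_2(1+|x_1|).$$
For $x,y\in X$ we have $\Psi(x,y)=y_2(1+|x_1|)-x_2(1+|y_1|)$, so Proposition 2.3(a) applies. For $x$ near $(0,1)$ and $\gamma\in\{\alpha,\beta\}$, the maximizer in $\hat V_\gamma(x)$ is $(0,\,x_2+(1+|x_1|)/\gamma)$. Therefore
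$$\hat V_{\alpha\beta}(x)=\Big(\frac1{2\alpha}-\frac1{2\beta}\Big)(1+|x_1|)^2+\frac{\beta-\alpha}2x_1^2$$
near $(0,1)$. This point is both a point of nondifferentiability and a local minimizer with positive value.

We close the section with two lemmas used in both constructions.

**Lemma 2.5** *Let $h(x,t,y)$ be $C^\infty$ for $t>0$ and concave in $y$, and put*
$$V(x,t):=\max_{\|y-x\|<1}\big[h(x,t,y)-R(y-x)\big]. \tag{2}$$
*The maximizer is unique, $V$ is $C^\infty$, and*
$$\nabla_xV=(\nabla_x+\nabla_y)h,\qquad \partial_tV=\partial_th$$
*at the maximizer. Every derivative of $V$ of positive order is bounded by a polynomial in the absolute values of finitely many derivatives of $h$ and $R$ at the maximizer.*

**Proof.** The objective is strongly concave and tends to $-\infty$ at the boundary of the ball. Its maximizer solves $\nabla_yh=\nabla R$, and the Hessian in $y$ has an inverse of norm at most $1/2$. The implicit function theorem and repeated differentiation give all assertions. □

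**Lemma 2.6** *Let $\tau:\mathbb R^n\to[0,\infty)$ be continuous with zero set $S$, and $C^\infty$ outside $S$. Let $\Lambda:(0,\infty)\to(0,\infty)$ be $C^\infty$ and nonincreasing with $\Lambda(t)\ge1/t$. Assume that each derivative of $\Lambda$ is bounded by a constant times a power of $\Lambda$ near zero. Assume also that, near every point of $S$, each derivative of $\tau$ outside $S$ is bounded by a constant times a power of $\Lambda(\tau)$. Then*
$$W:=\tau e^{-\Lambda(\tau)},\qquad W:=0\text{ on }S,$$
*belongs to $C^\infty(\mathbb R^n)$. Outside $S$, $\nabla W$ is a positive multiple of $\nabla\tau$.*

**Proof.** The last claim holds because $te^{-\Lambda(t)}$ has a positive derivative. Near a point of $S$, each derivative of $W$ is bounded outside $S$ by a constant times a power of $\Lambda(\tau)$ times $e^{-\Lambda(\tau)}$. It therefore tends to zero at $S$.

Now suppose that a continuous function vanishes on $S$, is $C^1$ outside $S$, and has a gradient tending to zero at $S$. Then it is $C^1$ everywhere, with gradient zero on $S$. To see this for $x_0\in S$ and $x\notin S$, apply the mean value theorem between $x$ and the point of $S\cap[x_0,x]$ closest to $x$. Induction on the order completes the proof. □

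## 3 A Smooth Reformulation for Lipschitz Continuous Payoffs

In this section only, the payoffs are Lipschitz continuous on $\mathbb R^n$, with constants whose sum is at most $L>0$. Put
$$G(x,y):=\Psi(x,y)+2L\big(\Delta(x)-\Delta(y)\big),$$
$$h(x,t,y):=\int G(x+tu,y+tu)\rho(u)\,du+t\big(q(x)-q(y)\big),$$
and define $V(x,t)$ for $t\ge0$ by (2). Let $c:=6L+1$.

**Theorem 3.1** *For every $x$, the equation $V(x,t)=2ct$ has a unique solution $t=\tau(x)\ge0$, and*
$$\frac{V(x,0)}{3c}\le\tau(x)\le\frac{V(x,0)}c.$$
*The function $W:=\tau e^{-1/\tau}$, extended by zero where $\tau=0$, is $C^\infty$ and has zero set $S$. If $\Psi$ is shift monotone on $\mathbb R^n$, every stationary point of $W$ belongs to $S$.*

**Proof.** Taking $y=x$ shows $V\ge0$. Since $|G(x+w,y+w)-G(x,y)|\le6L\|w\|$, the function $V$ is continuous and $c$-Lipschitz in $t$. Hence $t\mapsto V(x,t)/(2c)$ is a contraction of $[0,\infty)$ with factor $1/2$. This gives existence, uniqueness and continuity of $\tau$, as well as the two bounds.

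If $x\in S$, then $G(x,y)\le\Psi(x,Py)-L\Delta(y)\le0$ for all $y$, so $V(x,0)=0$. If $x\notin S$, there is a $z$ with $G(x,z)>0$. Indeed, take $z=Px$ if $x\notin X$, and take $z\in X$ with $\Psi(x,z)>0$ otherwise. For $y=x+\eta(z-x)$ and small $\eta>0$, we have $G(x,y)\ge\eta G(x,z)$ and $R(y-x)=O(\eta^2)$. Thus $V(x,0)>0$, and $\tau$ has zero set $S$.

For $t>0$, the function $h$ is built from mollified Lipschitz functions. It is therefore smooth, and its derivatives are locally bounded by constants times powers of $1/t$. At the maximizer, $R(y-x)\le3L+t$. Since $\partial_t(V-2ct)\le-c$, Lemma 2.5 and implicit differentiation show that Lemma 2.6 applies with $\Lambda(t)=1/t$.

Finally, let $\Psi$ be shift monotone on $\mathbb R^n$. Then so is $G$, by convexity of $\Delta$, and so is the integral in $h$. For $x\notin S$ and $t=\tau(x)$, the maximizer $y$ differs from $x$ because $V>0$. Hence
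$$\nabla_xV^T(y-x)\le-t\big(\nabla q(y)-\nabla q(x)\big)^T(y-x)<0.$$
It follows that $\nabla\tau=\nabla_xV/(2c-\partial_tV)\ne0$. □

## 4 A Smooth Reformulation for Continuous Payoffs

Let $f$ be any admissible function. Without a Lipschitz constant, the mollification radius has to depend on both $x$ and $t$. Since we assume monotonicity only on $X$, we also need a separate device for infeasible points.

We may assume that
$$2B\subseteq X. \tag{3}$$
Indeed, choose scaled orthonormal coordinates on the affine hull of $X$, centered at a relative interior point, such that (3) holds in these coordinates. Construct $W$ there, compose it with the orthogonal projection onto the affine hull, and add the squared distance to the hull. The gradients of the two summands are orthogonal, so the conclusions of Theorems 4.4 and 4.5 carry over. If $X$ is a single point, the squared distance alone suffices.

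For integers $j\ge2$, let $Q_j:=(j+1)B\times(j+1)B$. Choose a nondecreasing sequence $K_j$ with
$$K_j\ge\max\Big\{10j,\int\|\nabla\rho\|\Big\},\qquad |f|\le K_j-1\ \text{ on }Q_j,$$
and put $\varepsilon_j:=K_j^{-10}$. Next choose a nonincreasing sequence $0<r_j\le\varepsilon_j$ such that, for points of $Q_j$,
$$\|x-x'\|,\ \|y-y'\|\le K_jr_j\quad\Longrightarrow\quad|f(x,y)-f(x',y')|\le\varepsilon_j. \tag{4}$$
Such sequences exist by continuity. With $r=r_j$, define
$$f_j(x,y):=\iint f\big((1-r)x+ru,\ (1-r)y+ru+r^2v\big)\rho(u)\rho(v)\,du\,dv .$$

**Lemma 4.1** *The function $f_j$ is $C^\infty$ and concave in $y$. On $Q_j$, the following statements hold.*

*(a) $|f_j-f|\le\varepsilon_j$, and the derivatives of order $m$ are bounded by $C_mK_jr_j^{-2m}$, with $C_m$ independent of $j$.*

*(b) $\|(\nabla_x+\nabla_y)f_j\|\le1/(2r_j)$.*

*(c) If $f$ is shift monotone on $X$ and $\Delta(x),\Delta(y)\le r_j/2$, then $(\nabla_x+\nabla_y)f_j(x,y)^T(y-x)\le\varepsilon_j$.*

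**Proof.** Denote the two arguments of $f$ in the integral by $x_u$ and $y_{uv}$. Concavity is clear. Using $x_u,y_{uv}$ as integration variables moves $x$ and $y$ into the kernel, which proves smoothness.

For $(x,y)\in Q_j$, the pair $(x_u,y_{uv})$ lies in $Q_j$, and its components differ from $x$ and $y$ by at most $(j+3)r\le K_jr$. Statement (a) follows from (4) and differentiation of the kernel.

Fix $v$. Translating both $x$ and $y$ by $w$ amounts to translating $u$ by $(1-r)w/r$. The gradient of the inner integral with respect to $w$, at $w=0$, is therefore
$$a(v)=-\frac{1-r}r\int\big[f(x_u,y_{uv})-f(x,y)\big]\nabla\rho(u)\,du,$$
where we used $\int\nabla\rho=0$. Thus $\|a(v)\|\le(1-r)K_j\varepsilon_j/r$. Averaging over $v$ gives (b).

In (c), we can write $y_{uv}=(1-r)Py+rb$ with $\|b\|\le1+r+\frac12\le\frac74$. By (3), $y_{uv}+\frac r4B\subseteq X$, and the same holds for $x_u$. The difference
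$$e:=y_{uv}-x_u=(1-r)(y-x)+r^2v$$
does not depend on $u$. Shift monotonicity, integrated over $u$, gives $a(v)^Te\le0$. Consequently,
$$a(v)^T(y-x)\le\frac{r^2\|a(v)\|}{1-r}\le rK_j\varepsilon_j\le\varepsilon_j .$$
Averaging over $v$ proves (c). □

We also need the mollified distance
$$E(x,\lambda):=\int\Delta(x+\lambda u)\rho(u)\,du,\qquad\lambda>0.$$
It is $C^\infty$, convex in $x$, and 1-Lipschitz in each argument. Its derivatives of order $m\ge1$ are $O(\lambda^{1-m})$. By Jensen's inequality and the Lipschitz property of $\Delta$,
$$\Delta(x)\le E(x,\lambda)\le\Delta(x)+\lambda. \tag{5}$$
Set
$$\delta_j:=r_{j+1}^2,\qquad \ell_j:=r_{j+1}^3,\qquad p_j(y):=6K_jE(y,\delta_j),\qquad g_j(x,y):=f_j(x,y)-p_j(y).$$

To pass smoothly from one index to the next, fix a $C^\infty$ function $\chi$ with $0\le\chi'\le2$ that equals zero near $(-\infty,0]$ and one near $[1,\infty)$. For a sequence $a_j$ of numbers or functions and $\sigma>2$, write
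$$a[\sigma]:=\big(1-\chi(\sigma-k)\big)a_k+\chi(\sigma-k)a_{k+1},\qquad k:=\lfloor\sigma\rfloor .$$
For $x\in\mathbb R^n$ and $t>0$, define
$$\sigma:=2+\|x\|^2+\frac1t,\qquad h(x,t,y):=g[\sigma](x,y)+t\big(q(x)-q(y)\big),$$
$$\lambda:=t\,\ell[\sigma],\qquad D(x,t):=\frac{E(x,\lambda)}\lambda,$$
and let $V$ be given by (2). Both $V$ and $D$ are $C^\infty$.

Given $(x,t)$, we use the abbreviations
$$k:=\lfloor\sigma\rfloor,\qquad K:=K_k\ge20,\qquad\varepsilon:=K^{-10},\qquad r:=r_{k+1}\le K_{k+1}^{-10},\qquad\delta:=\delta_k=r^2.$$
The definitions imply
$$\|x\|<k-1,\qquad t\ge\frac{10}K,\qquad\|\nabla_x\sigma\|\le K,\qquad|\partial_t\sigma|\le K^2, \tag{6}$$
$$\lambda\le tr^3,\qquad\partial_t\lambda\ge\frac\lambda t,\qquad x^T\nabla_x\lambda\le0,\qquad\|\nabla_x\lambda\|\le Ktr^3. \tag{7}$$
For $j\in\{k,k+1\}$, we have $|f_j-f|\le\varepsilon$ and $|f_j|\le K$ on $Q_k$. In particular, $V\le K+t$.

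The next lemma contains the main estimates.

**Lemma 4.2** *Suppose that $V(x,t)>2t$ and $D(x,t)\le3$. Let $y$ be the maximizer in (2) and $d:=y-x$. Then:*

*(a) $t+R(d)<K$, $\Delta(x)\le\delta$, and $\Delta(y)\le2\delta$.*

*(b) $x\notin S$ and $\|d\|\ge K^{-2}$.*

*(c) $\partial_tV\le3/2$ and $\|\nabla_xV\|\le1/r$.*

*(d) If $f$ is shift monotone on $X$, then $\nabla_xV^Td\le-K^{-8}/2$.*

**Proof.** Throughout, $j\in\{k,k+1\}$. Since $\|y\|<k$ and $\|Py\|\le\|y\|$, all pairs at which we evaluate $f$ or $f_j$ belong to $Q_k$.

(a) The first claim follows from $2t<V\le K+t-R(d)$. By (5) and (7), $\Delta(x)\le3\lambda\le3Kr^3\le\delta$.

Suppose that $\Delta(y)>2\delta$, and let $w:=(y-Py)/\Delta(y)$. Concavity of $f_j(x,\cdot)$, convexity of $p_j$, and (5) yield
$$\nabla_yf_j(x,y)^Tw\le f_j(x,y)-f_j(x,y-w)\le2K,$$
$$\nabla p_j(y)^Tw\ge\frac{p_j(y)-p_j(Py)}{\Delta(y)}\ge6K_j\frac{\Delta(y)-\delta}{\Delta(y)}\ge3K.$$
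Moreover, $(Py-Px)^Tw\ge0$ implies $d^Tw\ge\Delta(y)-\Delta(x)>0$, and hence $\nabla R(d)^Tw\ge0$. The derivative of the objective of (2) in the direction $w$ is thus at most $2K-3K+t<0$. This contradicts optimality and proves (a).

By (a) and (5), both $p_j(x)$ and $p_j(y)$ lie between $0$ and $18K_{k+1}\delta\le\varepsilon$. Hence
$$f(x,y)-2\varepsilon\le g_j(x,y)\le f(x,y)+\varepsilon,\qquad\big|\partial_\sigma g[\sigma](x,y)\big|\le6\varepsilon. \tag{8}$$

(b) From (6) and (8) we obtain
$$f(x,y)\ge V-t-\varepsilon>t-\varepsilon\ge9/K.$$
Since $\|y-Py\|\le2\delta\le Kr_k$, (4) gives $f(x,Py)>0$. Thus $x\notin S$. Concavity and $f(x,x)=0$ give
$$f(x,y)\le-\|d\|\,f\big(x,x-d/\|d\|\big)\le K\|d\|,$$
so $\|d\|\ge K^{-2}$.

(c) By Lemma 2.5, (6) and (8), $\partial_tV\le1+6\varepsilon K^2\le3/2$. Furthermore,
$$\nabla_xV=(\nabla_x+\nabla_y)f[\sigma](x,y)-\nabla p[\sigma](y)+t\big(\nabla q(x)-\nabla q(y)\big)+\partial_\sigma g[\sigma](x,y)\,\nabla_x\sigma, \tag{9}$$
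where $\sigma$ is held fixed in the first two terms. The four terms have norms at most $1/(2r)$, $6K_{k+1}$, $2K$ and $6\varepsilon K$. Their sum is at most $1/r$.

(d) Multiply (9) by $d$. The first term contributes at most $\varepsilon$ by Lemma 4.1(c), since $2\delta\le r_j/2$. By convexity, the second contributes at most $p[\sigma](x)-p[\sigma](y)\le\varepsilon$. The fourth contributes at most $6\varepsilon K$.

On $kB$ we have $\nabla^2q\succeq K^{-3}I$, so the third term contributes at most $-tK^{-3}\|d\|^2\le-K^{-8}$. The total is at most $7K^{-9}-K^{-8}\le-K^{-8}/2$. □

Let $\psi(s):=\exp(1-1/(s-2))$ for $s>2$ and $\psi(s):=0$ for $s\le2$. This function is $C^\infty$, has a positive derivative on $(2,\infty)$, and satisfies $\psi(3)=1$. The equation defining our reformulation is
$$U(x,t):=\psi\Big(\frac{V(x,t)}t\Big)+\psi\big(D(x,t)\big)=1. \tag{10}$$

**Lemma 4.3** *If $x\in S$, then $U(x,t)=0$ for all $t>0$. If $x\notin S$, then (10) has exactly one solution $t=\tau(x)>0$. At this solution, $\partial_tU\le-c_0/t$ with an absolute constant $c_0>0$. Extended by zero on $S$, the function $\tau$ is continuous, is $C^\infty$ outside $S$, and satisfies $\tau\ge\Delta$.*

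**Proof.** For $x\in X$, (5) gives $D\le1$. If $x\in S$, Lemma 4.2(b) therefore forces $V\le2t$, so $U=0$.

Let $x\notin S$. As $t\to\infty$, the index $k$ stays bounded and $\lambda\to\infty$. Thus $V\le K+t\le2t$ and $D\le2$ for large $t$, which gives $U=0$.

Now let $t\to0$. If $x\notin X$, then $D\ge\Delta(x)/\lambda\to\infty$. If $x\in X$, concavity provides, as in the proof of Theorem 3.1, a point $y\in X$ with $\|y-x\|<1$ and $f(x,y)-R(y-x)>0$. For this point,
$$V\ge f(x,y)-R(y-x)-2\varepsilon-t,$$
and $\varepsilon\to0$. Hence $V/t\to\infty$. In either case $U>1$ for small $t$, so (10) has a solution.

At any solution, $V/t\le3$ and $D\le3$. By Lemma 4.2(c) and (7),
$$\partial_t\Big(\frac Vt\Big)=\frac{\partial_tV-V/t}t\le-\frac1{2t}\quad\text{if }\frac Vt>2,$$
$$\partial_tD=(\partial_\lambda E-D)\frac{\partial_t\lambda}\lambda\le-\frac1t\quad\text{if }D>2.$$
At least one of $V/t$ and $D$ lies in $[\psi^{-1}(1/2),3]$, where $\psi'$ has a positive lower bound. This proves $\partial_tU\le-c_0/t$.

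Since $U(x,\cdot)$ has a negative derivative at every solution, the solution is unique, and $U(x,t)<1$ holds exactly for $t>\tau(x)$. The set $S$ is closed, so the implicit function theorem gives smoothness outside $S$.

If $x_0\in S$ and $t_0>0$, then $U(x,t_0)<1$ for $x$ near $x_0$, and hence $\tau(x)<t_0$. This proves continuity on $S$. Finally, $\Delta(x)\le3\lambda\le\tau(x)$ outside $S$. □

We can now define the objective function by
$$\Lambda(t):=\frac1{\ell[2+t^{-2}]},\qquad W(x):=\begin{cases}\tau(x)\,e^{-\Lambda(\tau(x))},&x\notin S,\\0,&x\in S.\end{cases}$$
The case distinction needs no knowledge of $S$, because the second case occurs exactly when (10) has no solution.

**Theorem 4.4** *Let the standing assumptions hold and let $f$ be admissible, for example $f=\Psi$. Then:*

*(a) $W\ge0$ on $\mathbb R^n$, and $W(x)=0$ if and only if $x$ is a normalized Nash equilibrium.*

*(b) $W\in C^\infty(\mathbb R^n)$.*

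*(c) If $X$ is compact, the level sets of $W$ are compact.*

**Proof.** Statement (a) follows from Lemma 4.3. So does (c), since $\tau\ge\Delta$ and $te^{-\Lambda(t)}\to\infty$ as $t\to\infty$.

For (b), we verify the hypotheses of Lemma 2.6. The function $\Lambda$ is nonincreasing and satisfies $\Lambda(t)\ge1/t$. Near zero, the derivatives of $\ell[2+t^{-2}]$ are bounded by constants times powers of $1/t$. This gives the required bounds on the derivatives of $\Lambda$.

Let $x\notin S$ be close to a point of $S$, so that $t=\tau(x)$ is small. Then $k+1\le2+t^{-2}$, and hence $\Lambda(t)\ge1/\ell_{k+1}$. Each of the numbers
$$K_{k+1},\qquad 1/r_{k+1},\qquad 1/\delta_{k+1},\qquad 1/t,\qquad 1/\lambda$$
is therefore at most $\Lambda(t)^2$. We claim that every derivative of $U$ at $(x,t)$ is bounded by a constant times a power of $\Lambda(t)$.

For the term $\psi(D)$, this follows from $D\le3$ and the bounds on the derivatives of $E$. If $V\le2t$, all derivatives of the term $\psi(V/t)$ vanish at $(x,t)$. If $2t<V\le3t$, then $R(d)<K$ by Lemma 4.2(a). The claim then follows from Lemma 2.5, Lemma 4.1(a), and the bounds on the derivatives of $E$ and $R$.

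Differentiating $U(x,\tau(x))=1$ repeatedly and using $|\partial_tU|\ge c_0/t$ gives bounds of the same form for the derivatives of $\tau$. Lemma 2.6 now applies. □

It remains to examine the stationary points.

**Theorem 4.5** *Under the assumptions of Theorem 4.4, suppose that $f$ is shift monotone on $X$. Then every $x\in\mathbb R^n$ with $\nabla W(x)=0$ is a normalized Nash equilibrium.*

**Proof.** Let $x\notin S$ and $t=\tau(x)$. By Lemmas 2.6 and 4.3, $\nabla W(x)$ is a positive multiple of
$$\nabla_xU=\frac{\psi'(V/t)}t\nabla_xV+\psi'(D)\nabla_xD,$$
where
$$\lambda\nabla_xD=\nabla_xE+(\partial_\lambda E-D)\nabla_x\lambda. \tag{11}$$
Here $\nabla_xE$ denotes the gradient for fixed $\lambda$. We show that $\nabla_xU\ne0$.

*Case 1: $V\le2t$.* Then $D=3$ and $\psi'(V/t)=0$. Convexity and (5) give
$$x^T\nabla_xE\ge E(x,\lambda)-E(0,\lambda)\ge2\lambda.$$
Both $\partial_\lambda E-D$ and $x^T\nabla_x\lambda$ are nonpositive. Hence $x^T\nabla_xU>0$ by (11).

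*Case 2: $V>2t$.* Lemma 4.2 applies. With its maximizer $y$ and $d=y-x$, set
$$z:=(1-\delta)Py,\qquad w:=z-x.$$
Then $\|w-d\|\le(k+2)\delta\le K\delta$, and in particular $\|w\|\le2$. Lemma 4.2(c) and (d) yield
$$\nabla_xV^Tw\le-\tfrac12K^{-8}+K\delta/r\le-\tfrac12K^{-8}+K^{-9}<0.$$
If $D\le2$, then $\psi'(D)=0$, and therefore $\nabla_xU^Tw<0$.

Suppose that $D>2$. By (3), $z+2\delta B\subseteq X$. Since $\lambda\le Kr^3\le\delta$, the convex nonnegative function $E(\cdot,\lambda)$ vanishes on $z+\delta B$. Its gradient inequality at $x$ gives
$$\nabla_xE^Tw\le-\delta\|\nabla_xE\|.$$
On the other hand,
$$\lambda<E(x,\lambda)-E(Px,\lambda)\le\|\nabla_xE\|\,\Delta(x)\le3\lambda\|\nabla_xE\|,$$
so $\|\nabla_xE\|\ge1/3$. Using $|\partial_\lambda E-D|\le4$ and $\|\nabla_x\lambda\|\le K^2r^3$ in (11), we obtain
$$\lambda\nabla_xD^Tw\le-\frac{r^2}3+8K^2r^3<0.$$
Again $\nabla_xU^Tw<0$. □

Choosing $f=\Psi^{\rm lin}$ and using Proposition 2.3(c) gives the following result.

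**Corollary 4.6** *In addition to the standing assumptions, let $F$ exist and be continuous, as is the case for $C^1$ payoffs. Then the function $W$ constructed from $\Psi^{\rm lin}$ is $C^\infty$ and nonnegative, with zero set $S$. If $F$ is monotone on $X$, all its stationary points are normalized Nash equilibria.*

Thus, under the smoothness hypothesis of [7], condition (1) can be replaced by the nonstrict form of Rosen's monotonicity condition [12], with unit weights. No second derivatives of the payoffs are required.

**Remark 4.7** Under (3), the function $\tau$ is comparable on $X$ to an ordinary regularized gap. Put
$$\tilde V(x):=\max\{f(x,y)-R(y-x)\mid y\in X,\ \|y-x\|<1\}.$$
Then $\tau\le\tilde V\le5\tau$ on $X$. Both functions vanish on $S$. For $x\in X\setminus S$ and $t=\tau(x)$, we have $D\le1$ and hence $V=3t$. Inserting the maximizer of $\tilde V$ into (2) gives $V\ge\tilde V-2\varepsilon-t$. Conversely, (4), (8) and $\|Py-x\|\le\|y-x\|$ give $V\le\tilde V+2\varepsilon+t$. The claim follows from $2\varepsilon\le t$.

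## 5 Limits of the Monotonicity Assumptions

We first show that monotonicity is the weakest possible assumption in Corollary 4.6 if the conclusion is to survive linear perturbations of the payoffs and additional constraints. We use Courant's mountain pass theorem [14, Theorem II.1.1]: a coercive $C^1$ function on $\mathbb R^n$ with two distinct strict local minimizers has a stationary point that is not a local minimizer.

**Proposition 5.1** *Let $F$ be continuous and not monotone on $X$. Then there are a segment $X'\subseteq X$ and a vector $c$ with the following property. For the game on $X'$ with payoffs $\theta_\nu(x)+(c^\nu)^Tx^\nu$, every coercive nonnegative $C^1$ function on $\mathbb R^n$ whose zeros are the normalized Nash equilibria has a stationary point with positive value.*

**Proof.** Choose $a,b\in X$ with $F(b)^Te<F(a)^Te$, where $e:=b-a$. Choose a multiple $c$ of $e$ such that
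$$(F(a)+c)^Te>0>(F(b)+c)^Te.$$
On $X'=[a,b]$, both endpoints are isolated normalized equilibria. They are therefore strict local minimizers of any function as described, and Courant's theorem applies. □

Corollary 4.6 uses $\Psi^{\rm lin}$ in place of $\Psi$, and this change is essential. Let $X=[-2,2]^2$ and $a=(1,1)$. For $\eta\ge0$, consider the two-player game with
$$\theta_1(x)=\theta_2(x)=H_\eta(x):=\tfrac12\|x\|^2+\sqrt{\eta^2+\|x-a\|^2}.$$
For $\eta>0$, the payoffs are analytic and $F=\nabla H_\eta$ is strongly monotone.

**Proposition 5.2** *For $\eta\ge0$, let $W_\eta$ be a continuous nonnegative function on $\mathbb R^2$ whose zeros are the equilibria of this game. Suppose that $W_\eta\to W_0$ locally uniformly as $\eta\to0$. Then, for all small $\eta>0$, the function $W_\eta$ has a local minimizer that is not an equilibrium. In particular, this holds for $\hat V_{\alpha\beta}$ with any fixed $0<\alpha<\beta$.*

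**Proof.** The disc $C:=a+0.4B$ lies in the interior of $X$, and $\|x\|>1$ on $C$. An interior equilibrium at which $H_\eta$ is differentiable satisfies $\nabla H_\eta(x)=0$, and hence $\|x\|\le1$. Thus $C$ contains no equilibrium for $\eta>0$, and none except possibly $a$ for $\eta=0$.

The point $a$ is an equilibrium for $\eta=0$, because $s=1$ minimizes $\frac12s^2+|s-1|$. Hence $W_0(a)=0<\min_{\partial C}W_0$. For small $\eta>0$, it follows that $W_\eta$ attains its minimum over $C$ at an interior point, which is not an equilibrium.

The function $\hat V_{\alpha\beta}$ is continuous and has the required zeros for all $\eta\ge0$ by [7]. It converges uniformly because $|H_\eta-H_0|\le\eta$. □

Consequently, the stationary point theorem of [7] becomes false if (1) is replaced by strong monotonicity of $F$. The same obstruction affects every reformulation that is exact for all continuous convex games and depends continuously on the payoff values.

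## 6 Final Remarks

The normalized Nash equilibria of a jointly convex game admit a $C^\infty$ unconstrained reformulation when the payoffs are only continuous. Its stationary points are equilibria if $\Psi$ is shift monotone on $X$. For $C^1$ payoffs, the linearized version needs only monotonicity of $F$ on $X$. If $X$ is compact, the level sets are compact, so in either case the gradient method with Armijo stepsizes has accumulation points from every starting point, and all of them are equilibria.

The constants in Section 4 were chosen to keep the proofs short, and we make no claim about numerical efficiency. Our results also do not describe equilibria that are not normalized. A natural next step is to identify classes of nonsmooth payoffs for which the integrals can be replaced by closed formulas without losing shift monotonicity.

## References

[1] G. Bigi, M. Pappalardo, and M. Passacantando: *Optimization tools for solving equilibrium problems with nonsmooth data.* J. Optim. Theory Appl. 171, 2016.

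[2] G. Bigi and M. Passacantando: *D-gap functions and descent techniques for solving equilibrium problems.* J. Global Optim. 62, 2015.

[3] G. Bigi and M. Passacantando: *Twelve monotonicity conditions arising from algorithms for equilibrium problems.* Optim. Methods Softw. 30, 2015.

[4] A. Dreves and C. Kanzow: *Nonsmooth optimization reformulations characterizing all solutions of jointly convex generalized Nash equilibrium problems.* Comput. Optim. Appl. 50, 2011.

[5] F. Facchinei and J.-S. Pang: *Finite-Dimensional Variational Inequalities and Complementarity Problems.* Springer, 2003. (Background on gap functions and descent methods.)

[6] N. Harms, T. Hoheisel, and C. Kanzow: *On a smooth dual gap function for a class of player convex generalized Nash equilibrium problems.* J. Optim. Theory Appl. 166, 2015.

[7] A. von Heusinger and C. Kanzow: *Optimization reformulations of the generalized Nash equilibrium problem using Nikaido-Isoda-type functions.* Preprint 269, University of Würzburg, 2006; Comput. Optim. Appl. 43, 2009. Theorem numbers refer to the preprint.

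[8] A. von Heusinger and C. Kanzow: *SC¹ optimization reformulations of the generalized Nash equilibrium problem.* Optim. Methods Softw. 23, 2008.

[9] P. Latafat, T. Tatarenko, and A. Bemporad: *Correcting best responses: Decision-dependent proximal point methods for monotone games.* arXiv:2612.21003, 2026.

[10] G.M. Lieberman: *Regularized distance and its applications.* Pacific J. Math. 117, 1985.

[11] H. Nikaido and K. Isoda: *Note on noncooperative convex games.* Pacific J. Math. 5, 1955.

[12] J.B. Rosen: *Existence and uniqueness of equilibrium points for concave N-person games.* Econometrica 33, 1965.

[13] M.V. Solodov and P. Tseng: *Some methods based on the D-gap function for solving monotone variational inequalities.* Comput. Optim. Appl. 17, 2000.

[14] M. Struwe: *Variational Methods.* 4th edition, Springer, 2008.

[15] H. Whitney: *Analytic extensions of differentiable functions defined in closed sets.* Trans. Amer. Math. Soc. 36, 1934.

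[16] N. Yamashita and M. Fukushima: *Equivalent unconstrained minimization and global error bounds for variational inequality problems.* SIAM J. Control Optim. 35, 1997.

[17] F. Yousefian, A. Nedić, and U.V. Shanbhag: *On smoothing, regularization, and averaging in stochastic approximation methods for stochastic variational inequality problems.* Math. Program. 165, 2017.
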